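\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Addressed Gossip: Asymptotically Optimal Version Age under a Total Rate Constraint in Networks of Sublinear Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ gossiping nodes that track a source. The source changes at Poisson rate $\lambda_e$ and updates each node at Poisson rate $\lambda/n$. The nodes share an instantaneous gossip rate of $n\lambda$, which may be split arbitrarily among the links. In a fully-connected network, the limiting average version age is known to be at most $2\lambda_e/\lambda+1$ under ASUMAN, and equal to $2\lambda_e/\lambda$ under a later scheme. Both pick receivers uniformly at random. Letting senders choose their receivers, we find the exact minimum age of the fully-connected network for every $n$, and attain it with pilot signals. The minimum tends to $\frac32\lambda_e/\lambda$. We then prove that a sequence of connected networks can attain this limit if and only if its diameter is $o(n)$. In that case, the limit is attained without pilots or age awareness, using a precomputed spanning tree and tolerating rare collisions. With central scheduling, every connected network can attain an age below $(e-1)\lambda_e/\lambda$. Finally, when both pilots and collisions are forbidden, the optimal limit on Hamiltonian networks is $1.962\ldots\times\lambda_e/\lambda$.
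\end{abstract}

\section{Introduction}

In a gossip network, nodes keep each other up to date by forwarding what they know about a changing source. A natural measure of their success is the \emph{version age}, the number of source versions by which a node lags behind. Reference \cite{yates} studies this metric when the source changes at rate $\lambda_e$, feeds $n$ fully-connected nodes at total rate $\lambda$, and every node gossips at rate $\lambda$. The age then grows like $\log n$. On a ring it grows like $\sqrt n$ \cite{clustered}, and \cite{fpp} treats general graphs through first passage percolation. Constant age is obtained in \cite{slicing} in a different model, where files can be sliced.

Reference \cite{asuman} keeps the total gossip rate at $B=n\lambda$, but moves it to the freshest nodes. Its main theorem states that the resulting scheme, ASUMAN, has limiting age at most $2\lambda_e/\lambda+1$ in a fully-connected network. To our knowledge, the best subsequent results under this constraint are those of \cite{dense}: a semi-distributed scheme with pilot signals attains $2\lambda_e/\lambda$, and a fully-distributed scheme, which has no pilots but suffers collisions, attains $(1+e)\lambda_e/\lambda$. The first of these is stated in \cite{dense} to be optimal for symmetric networks. For sparser graphs, \cite{topologies} finds that ASUMAN is worse than uniform gossip on rings and grids, and recovers bounded age with a hierarchy whose connectivity is of order $\sqrt n$.

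These schemes decide who transmits, and leave the receiver to chance. Many packets therefore reach nodes that were updated a moment earlier. Directing updates to stale receivers is a known idea in other settings. Maximum-age-first scheduling is optimal for synchronized flows with an exponential server \cite{maf}, rate-changing gossip improves binary freshness \cite{rc}, and a transmitter that assists a gossip network should serve its stalest node \cite{hasan}. Here we ask how low the age can be when the gossip rate may be placed on any link, and how much connectivity and coordination it takes to get there.

We answer these questions for $B=n\lambda$ as follows.
\begin{itemize}
\item In the fully-connected network, the minimum age over all causal policies is
\begin{align}
\frac{\lambda_e}{\lambda}\bigg(1+\sum_{j=1}^{n-1}\frac{j}{n^2+j}\bigg)\longrightarrow\frac32\,\frac{\lambda_e}{\lambda}.\label{headline}
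\end{align}
A scheme with instantaneous pilots attains it (Theorem~\ref{thm:complete}).
\item On every connected graph, a centrally scheduled policy has age below $(e-1)\lambda_e/\lambda$ (Theorem~\ref{thm:any}). Thus, even a line network can beat the best limit previously known for the fully-connected network.
\item If the diameter is $o(n)$, as in square grids and balanced trees, the limit in \eqref{headline} is attained without pilots or age awareness, in the collision model of \cite{dense} and with a precomputed spanning tree (Theorem~\ref{thm:sweep}). If the diameter is linear in $n$, no policy attains it (Theorem~\ref{thm:diam}).
\item If neither pilots nor collisions are allowed, the limiting age is at least $1.962\ldots\times\lambda_e/\lambda$, and this is attained on every Hamiltonian graph (Theorem~\ref{thm:token}).
\end{itemize}
Our starting point is an identity which expresses the age of any policy as \eqref{headline} plus a cost for its wasted transmission opportunities.

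\section{System Model}

The nodes $\mathcal N=\{1,\ldots,n\}$, $n\ge2$, form a connected undirected graph $G$ of diameter $D$. The source creates new versions, or \emph{self-updates}, as a Poisson process of rate $\lambda_e$. It passes its current version to each node as a Poisson process of rate $\lambda/n$. We call these events \emph{deliveries}. All these processes are independent, and $\lambda_e,\lambda>0$ do not depend on $n$. If $N_s(t)$ and $N_i(t)$ are the versions at the source and at node $i$, all initially $0$, then the version age of node $i$ is $\Delta_i(t)=N_s(t)-N_i(t)$.

A gossip packet from $i$ to $j$ replaces $N_j$ by $\max\{N_i,N_j\}$. A \emph{policy} chooses the intensity $\lambda_{i,j}(t)$ of such packets for each ordered pair of neighbors. The choice may be randomized and may depend on the entire past, subject to
\begin{align}
\sum_{i,j}\lambda_{i,j}(t)\le B.\label{budget}
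\end{align}
As in \cite{asuman,dense}, one node may use the whole rate $B$. Any policy can be realized with an independent Poisson clock of rate $B$, whose points we call \emph{ticks}: at a tick, link $(i,j)$ is used with probability $\lambda_{i,j}(t)/B$, and no link is used with the remaining probability.

We take two further conventions from \cite{asuman,dense}. A \emph{pilot} is a short control broadcast which is not charged to $B$. A scheme may also request a total rate above $B$, in which case there is a \emph{collision}, and every packet sent during it is lost. Senders are not told of losses. The intensities of the successful packets satisfy \eqref{budget}, so our lower bounds for policies cover such schemes as well.

The average ages of node $i$ and of the network are
\begin{align}
a_i&=\limsup_{T\to\infty}\frac1T\int_0^T\E[\Delta_i(t)]\,dt,\\
a&=\limsup_{T\to\infty}\frac1{nT}\int_0^T\sum_{i}\E[\Delta_i(t)]\,dt.
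\end{align}
We write $a^*(G)$ for the infimum of $a$ over all policies on $G$. Deliveries alone ensure that $\E[\Delta_i(t)]\le n\lambda_e/\lambda$.

We use two representations of the age. First, let $K_m(t)$ be the number of nodes whose version is at least $m$. Counting the pairs $(i,m)$ with $N_i(t)<m\le N_s(t)$ gives
\begin{align}
\sum_i\Delta_i(t)=\sum_{m=1}^{N_s(t)}\big(n-K_m(t)\big).\label{layers}
\end{align}
Second, in the spirit of \cite{fpp}, consider the deliveries that are linked to node $i$ by time $t$ through a time-ordered chain of zero or more successful packets. Let $A_i(t)$ be the time since the latest of them, or $t$ if there is none. Then $\Delta_i(t)=N_s(t)-N_s(t-A_i(t))$. If a scheme schedules its packets without regard to self-updates or version numbers, as all of ours do, then
\begin{align}
\E[\Delta_i(t)]=\lambda_e\E[A_i(t)].\label{timeage}
\end{align}

\section{Opportunistic Gossiping via Freshest-to-Stalest Updates}

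In this section, we derive a lower bound for all policies, and meet it in the fully-connected network. Define
\begin{align}
a_n^*=\frac{\lambda_e}{\lambda}+\lambda_e\sum_{j=1}^{n-1}\frac{j}{nB+\lambda j},
\end{align}
which equals the left side of \eqref{headline} when $B=n\lambda$. We say that a tick is \emph{wasted for version $m$} if $1\le K_m<n$ just before it and it does not increase $K_m$. We then charge it the cost $g(K_m)$, where
\begin{align}
g(k)=\frac{n-k}{B+\lambda(n-k)/n},\qquad 1\le k\le n.
\end{align}
Let $W(T)$ be the total cost in $[0,T]$, summed over all versions. Lemma~\ref{lem:waste} shows that this cost accounts for all age in excess of $a_n^*$.

\begin{lemma}\label{lem:waste}
For every graph $G$, every $B>0$ and every policy,
\begin{align}
a=a_n^*+\limsup_{T\to\infty}\frac{\E[W(T)]}{nT}\ \ge\ a_n^*.
\end{align}
\end{lemma}

\begin{Proof}
Set $g(0)=n/\lambda$ and $V(k)=\sum_{j=k}^{n}g(j)$. Then $V(n)=0$ and $\lambda_eV(0)=na_n^*$. We use the test function
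\begin{align}
\Phi(t)=\sum_{m=1}^{N_s(t)}V(K_m(t)).
\end{align}
A self-update adds $V(0)$ to $\Phi$. Let $\mu_m\le B$ be the total gossip intensity from nodes with version at least $m$ to the other nodes, so that $\mu_m=0$ when $K_m\in\{0,n\}$. For $m\le N_s$, the count $K_m$ rises by one at rate $\mu_m+\lambda(n-K_m)/n$, and this lowers its term in $\Phi$ by $g(K_m)$. By \eqref{layers}, the drift of $\Phi$ is
\begin{align}
na_n^*-\sum_i\Delta_i+\sum_{m:\,1\le K_m<n}g(K_m)(B-\mu_m).
\end{align}
The last sum is the drift of $W$. The event rates are bounded and $0\le\Phi\le V(0)N_s$, so Dynkin's formula applies and gives
\begin{align}
\int_0^T\!\sum_i\E[\Delta_i(t)]\,dt=na_n^*T+\E[W(T)]-\E[\Phi(T)].
\end{align}
Only $\max_i\Delta_i(T)$ terms of $\Phi(T)$ are nonzero. Hence, $\E[\Phi(T)]\le V(0)n^2\lambda_e/\lambda$ for all $T$. Dividing by $nT$ completes the proof.
\end{Proof}

A packet from a freshest node to a stalest node is wasted for no version. This is the maximum-age-first rule of \cite{maf} with a changing sender. In a fully-connected network, it can be run without knowing any ages.

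In the \emph{freshest-to-stalest} scheme, the nodes share a list $(x_1,\ldots,x_n)$, initially a uniformly random ordering of $\mathcal N$. The leader $x_n$ transmits to $x_1$ at rate $B$. After each packet, the list becomes $(x_2,\ldots,x_{n-1},x_1,x_n)$. When a node receives a delivery, it moves to the end of the list and becomes the leader. It announces its identity with a pilot, and the outgoing leader announces how many packets it sent, modulo $n-1$. These two pilots of $O(\log n)$ bits let every node update its copy of the list. To allow time for this handover, gossiping is suspended whenever the latest delivery is less than $C$ time units old. The constant $C$ plays the role of the sensing overhead in \cite{asuman}.

\begin{theorem}\label{thm:complete}
In the fully-connected network, for every $n\ge2$, $B>0$ and $C\ge0$, the freshest-to-stalest scheme satisfies
\begin{align}
a_n^*\le a_i\le e^{\lambda C}(a_n^*+\lambda_eC)-\lambda_eC,\qquad i\in\mathcal N.
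\end{align}
In particular, it is exactly optimal for $C=0$. If $B=n\lambda$ and $C\to0$ as $n\to\infty$, then $a_i\to\frac32\lambda_e/\lambda$.
\end{theorem}

\begin{Proof}
By symmetry, $a_i=a$, and the lower bound is Lemma~\ref{lem:waste}. Both list operations preserve the order $N_{x_1}\le\cdots\le N_{x_n}$. If $1\le K_m<n$, then $N_{x_1}<m\le N_{x_n}$, so the leader's packet increases $K_m$. Thus, ticks are wasted only while gossiping is suspended. At such times, the drift of $W$ is at most $\sum_i\Delta_i$, because $Bg(k)\le n-k$.

For $t\ge C$, gossiping is suspended exactly when $(t-C,t]$ contains a delivery. This event has probability $1-e^{-\lambda C}$, and it is independent of the right side of
\begin{align}
\Delta_i(t)\le\Delta_i(t-C)+N_s(t)-N_s(t-C).
\end{align}
Lemma~\ref{lem:waste} now gives $a\le a_n^*+(1-e^{-\lambda C})(a+\lambda_eC)$. Since $a$ is finite, this rearranges to the upper bound. Finally, the sum in \eqref{headline} lies between $\frac{n-1}{2(n+1)}$ and $\frac{n-1}{2n}$, which gives the limit.
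\end{Proof}

For $B=n\lambda$, the semi-distributed scheme of \cite{dense} has age $\frac{\lambda_e}{\lambda}\big(1+\frac{(n-1)^2}{n^2+n-1}\big)$, which exceeds $a_n^*$ for every $n\ge3$. The optimality statement in \cite[Thm.~2]{dense} is therefore specific to the uniformly chosen receivers of that paper's model. It does not extend to all symmetric policies satisfying \eqref{budget}, since the rate into a node can be correlated with the age of that node.

\section{Gossiping in General Networks}

From here on, $B=n\lambda$. In all constructions and proofs, we choose the time unit so that $\lambda=1$ and $B=n$. On a general graph, the freshest and the stalest nodes need not be neighbors. We first show that this never costs much.

\begin{theorem}\label{thm:any}
If $B=n\lambda$, then every connected graph satisfies
\begin{align}
a^*(G)\le\Big(\big(1+\tfrac1n\big)^n-1\Big)\frac{\lambda_e}{\lambda}<(e-1)\frac{\lambda_e}{\lambda}.
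\end{align}
\end{theorem}

\begin{Proof}
For each node $v$, give the nodes distinct ranks $r_v(i)\in\{0,\ldots,n-1\}$ in order of distance from $v$. After a delivery to $v$, and until the next delivery, use the $r$th tick for $r<n$ to update the node of rank $r$ from a neighbor of lower rank.

Fix $i$ and $t$. Extend the deliveries and ticks to negative times, and cut $(-\infty,t]$ at the deliveries. Going backward from $t$, the pieces are i.i.d., and each has an exponential length of mean $1$. Call a piece successful if it contains at least $r_v(i)$ ticks, where $v$ is the recipient of the delivery at its left end. This has probability
\begin{align}
p_i=\frac1n\sum_v\big(1+\tfrac1n\big)^{-r_v(i)}.
\end{align}
The time $A_i(t)$ is at most the total length of the pieces up to and including the first successful one. Wald's identity and Jensen's inequality give
\begin{align}
\E[A_i(t)]\le\frac1{p_i}\le\frac1n\sum_v\big(1+\tfrac1n\big)^{r_v(i)}.
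\end{align}
The average of the right side over $i$ is $\frac1n\sum_{r=0}^{n-1}(1+\frac1n)^r=(1+\frac1n)^n-1$. Applying \eqref{timeage} completes the proof.
\end{Proof}

This policy needs central scheduling, and it restarts at every delivery. We next avoid both drawbacks when $D=o(n)$. The building block is a \emph{flood} on a rooted tree, in which packets carry a share of the gossip rate, much as messages carry credit in termination detection \cite{mattern}.

Let $s_i$ be the number of proper descendants of node $i$. The root starts with a budget $\rho$. Once node $i$ has a budget $\rho_i$, it transmits to each child $j$ at rate
\begin{align}
\rho_j=\rho_i\,\frac{s_j+1}{s_i}
\end{align}
until it has sent one packet to that child. The packet carries the current version of $i$, and gives $j$ the budget $\rho_j$.

\begin{lemma}\label{lem:flood}
Consider a flood with budget $\rho$ and no losses, on a tree with at most $s$ edges. Its total rate is nonincreasing in time and at most $\rho$. The time integral of this rate has mean at most $s$. Each node is reached after a mean time of at most $s/\rho$.
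\end{lemma}

\begin{Proof}
When a packet reaches $j$, the rate $\rho_j$ is either divided among the children of $j$ or, at a leaf, dropped. This proves the first claim. The edge into $j$ uses rate $\rho_j$ for a mean time $1/\rho_j$, which proves the second. For the third, note that $1/\rho_j=s_i/\rho_i-s_j/\rho_j$, and sum along the path from the root.
\end{Proof}

We now define the \emph{sweep} scheme. Its parameters are
\begin{align}
q&=\Big\lfloor\big(\tfrac{n}{D+1}\big)^{1/7}\Big\rfloor,& b&=q^6,& \rho&=n/q^3,\notag\\
P&=(1+1/q)^3,& h&=P/b,& \eta&=(q^5+q^4)h.
\end{align}
If $D=o(n)$, then $q\to\infty$, $P\to1$ and $\eta\to0$.

Fix a rooted spanning tree of depth at most $D$. List its nodes in depth-first preorder, and cut the list into $b$ consecutive blocks of at most $n/b+1$ nodes each. For $0\le k<b$, let $\mathcal S_k$ be the union of the paths from the root to the nodes of block $k$. The descendants of a node form an interval of the list. Hence, any node of $\mathcal S_k$ outside block $k$ is an ancestor of the first node of that block. It follows that the number of edges of $\mathcal S_k$ is at most
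\begin{align}
n/b+1+D\le s:=(1+1/q)\,n/b.
\end{align}
The scheme has three rules.
\begin{enumerate}
\item A node that receives a delivery starts an \emph{upward} flood, with budget $\rho$, along its path to the root.
\item For $k=0,1,2,\ldots$, the root starts \emph{downward} flood $k$, with budget $\rho$, on $\mathcal S_{k\bmod b}$. The starting times are independent and uniform on $[kh,kh+q^5h]$.
\item Every flood is abandoned $q^4h$ time units after it starts.
\end{enumerate}
Each packet header holds the direction, block index, budget and remaining lifetime of its flood. A node needs only a static routing table and local timers. It needs no pilots, no acknowledgments and no knowledge of ages.

To handle collisions, draw in advance an independent exponential transmission time for each edge of each flood. The \emph{nominal} evolution is the one that these times produce under the three rules when no packet is lost. A loss only suppresses the part of its flood below the lost packet. Thus, the rate actually requested never exceeds the nominal rate. By Lemma~\ref{lem:flood} and Markov's inequality, a nominal flood is abandoned before reaching a given node of its tree with probability at most
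\begin{align}
\frac{s}{\rho q^4h}=\frac{1+1/q}{qP}\le\frac1q.\label{miss}
\end{align}
Next, in Lemma~\ref{lem:load}, we show that collisions are rare.

\begin{lemma}\label{lem:load}
Let $D=o(n)$ and fix $u>0$. The probability that the total nominal rate exceeds $n$ somewhere in a given interval of length at most $u$ tends to $0$ as $n\to\infty$, uniformly over such intervals.
\end{lemma}

\begin{Proof}
Let $R_k(t)\in[0,\rho]$ be the nominal rate of downward flood $k$. These processes are independent. The starting time of each has density $1/(q^5h)$, so Lemma~\ref{lem:flood} gives $\E[R_k(t)]\le s/(q^5h)$. Moreover, $R_k(t)=0$ unless $kh\le t<kh+\eta$, which holds for at most $q^5+q^4$ values of $k$. Therefore,
\begin{align}
\sum_k\E[R_k(t)]\le\Big(1+\frac1q\Big)\frac sh=n-2x,\quad x=\frac{n}{2q+2}.
\end{align}
The variance of $\sum_kR_k(t)$ is at most $\rho n$. Bernstein's inequality gives, for each fixed $t$,
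\begin{align}
\Prob\Big(\sum_kR_k(t)>n-x\Big)\le e^{-x^2/(3\rho n)}\le e^{-q/48}.\label{bern}
\end{align}

The total downward rate can increase only when a downward flood starts, and only $O(q^6)$ of these floods can start in the interval. We apply \eqref{bern} at the left end of the interval. We also apply it at each of these starting times to the sum over the other floods, which are independent of that time. Except with probability $O(q^6e^{-q/48})$, the downward rate stays at most $n-x+\rho$ throughout.

The mean number of upward floods active during the interval is at most $u+\eta$. So there are at most $q$ of them, except with probability $(u+\eta)/q$. Since $(q+1)\rho\le x$ for $q\ge4$, the total rate is then at most $n$, completing the proof.
\end{Proof}

Now, we combine Lemmas~\ref{lem:waste}--\ref{lem:load} to find the age of the sweep scheme.

\begin{theorem}\label{thm:sweep}
Let $B=n\lambda$, and consider any sequence of connected graphs with $D=o(n)$. Under the sweep scheme, with all packets sent during collisions lost,
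\begin{align}
\lim_{n\to\infty}a=\lim_{n\to\infty}\max_{i}a_i=\frac32\,\frac{\lambda_e}{\lambda}.
\end{align}
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:waste}, $a_n^*\le a\le\max_ia_i$, so we only need an upper bound. Take $n$ large enough that $P+2\eta\le2$. Fix a node $i$ and a time $t\ge4$. Let $k$ be the largest integer such that $kh\le t-\eta$ and $i$ lies in block $k\bmod b$. Put $y(t)=t-kh+\eta$. This is a sawtooth function of period $P$, with values in $[2\eta,P+2\eta)$ and time average $P/2+2\eta$.

For $y(t)\le u\le t$, let $\mathcal E(t,u)$ be the event that all of the following hold:
\begin{enumerate}
\item There is a delivery in $[t-u,\,t-y(t)]$.
\item The nominal upward flood of the last such delivery reaches the root, and nominal downward flood $k$ reaches $i$.
\item The total nominal rate is at most $n$ throughout $[t-u,t]$.
\end{enumerate}
On this event, neither flood loses a packet. The upward flood reaches the root by time $t-y(t)+\eta=kh$. Downward flood $k$ starts after that, and reaches $i$ by time $kh+\eta\le t$. Hence, $A_i(t)\le u$. By \eqref{miss} and Lemma~\ref{lem:load},
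\begin{align}
\Prob\big(\mathcal E(t,u)^c\big)\le e^{-(u-y(t))}+o(1),\label{body}
\end{align}
where the $o(1)$ term is uniform in $i$, $t$ and bounded $u$.

It remains to control large values of $A_i(t)$. For large $n$, \eqref{body} gives $\Prob(\mathcal E(t,4))\ge1/2$ for all $t\ge4$. This event depends only on the deliveries in $(t-5,t]$, their nominal floods, and the nominal downward floods $k'$ with $k'h\in(t-5,t]$. Thus, the events $\mathcal E(t-5j,4)$ for different integers $j$ are independent. It follows that
\begin{align}
\Prob(A_i(t)>5\ell)\le2^{-\ell}\label{tail}
\end{align}
for all integers $\ell$ with $0\le 5\ell\le t$. For $5\ell>t$, the bound holds because $A_i(t)\le t$.

Fix $\ell\ge1$. We integrate the tail of $A_i(t)$, using the bound $1$ below $y(t)$, then \eqref{body} up to $5\ell$, and \eqref{tail} beyond. For $t\ge5\ell$, this gives
\begin{align}
\E[A_i(t)]\le y(t)+1+10\cdot2^{-\ell}+o(1),
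\end{align}
uniformly in $i$ and $t$. Averaging over $t$ and using \eqref{timeage}, we obtain $\limsup_n\max_ia_i\le\lambda_e(\frac32+10\cdot2^{-\ell})$. Letting $\ell\to\infty$ concludes the proof.
\end{Proof}

The condition on the diameter cannot be weakened, even with central scheduling. A graph of linear diameter has a long narrow region, and successive versions delivered there must leave it through the same nodes.

\begin{theorem}\label{thm:diam}
Let $B=n\lambda$. For every $c\in(0,1)$, there is an $\varepsilon>0$, depending only on $c$ and $\lambda_e/\lambda$, such that $a^*(G)\ge a_n^*+\varepsilon$ whenever $D\ge cn$ and $n$ is large enough. Consequently, a sequence of connected graphs has $a^*(G)\to\frac32\lambda_e/\lambda$ if and only if $D=o(n)$.
\end{theorem}

\begin{Proof}
Put $\gamma=\lceil5/c\rceil$, $M=\gamma+1$ and $r=\lfloor n/(12M(\gamma+3))\rfloor$. Along a shortest path of length $D$, choose centers $4r+1$ steps apart. The balls of radius $2r$ around them are disjoint, and there are at least $cn/(5r)$ of them. So one of these balls, $\mathcal B$, has at most $\gamma r$ nodes. The concentric ball $\mathcal B'$ of radius $r$ has at least $r$ nodes, since $G$ is connected.

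Divide time into slots of length $\delta=(\gamma+2)r/n$. Three slots form a round, and $M$ rounds form a frame. Call a frame \emph{good} if both of the following hold:
\begin{enumerate}
\item In each round, the only source events are one self-update in the first slot and one delivery, to a node of $\mathcal B'$, in the second slot.
\item Each slot has between $(\gamma+1)r$ and $(\gamma+3)r$ ticks.
\end{enumerate}
As $n\to\infty$, both $\delta$ and $r/n$ tend to positive constants, and the second condition holds with probability tending to $1$. Thus, for large $n$, a frame is good with probability at least some $p>0$ that depends only on $c$ and $\lambda_e$.

Consider any policy and a good frame, and let $m_j$ be the version created in round $j$. The frame has at most $n/4$ ticks, so $K_{m_j}\le M+n/4\le n/2$ throughout it. A tick of the frame that is wasted for some $m_j$ therefore costs at least $(n/2)/(n+1)\ge1/3$. We claim that there are at least $r$ such ticks.

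First, suppose that $K_{m_j}\le\gamma r$ at the end of round $j$, for some $j$. During the third slot of that round, $K_{m_j}\ge1$ and there are at least $(\gamma+1)r$ ticks. At most $\gamma r$ of them increase $K_{m_j}$, and the claim follows.

Otherwise, each $m_j$ reaches a node outside $\mathcal B$ within round $j$. During that round, it enters the network only at one node of $\mathcal B'$. The chain of packets that carries it out of $\mathcal B$ has a receiver at each distance $r+1,\ldots,2r$ from the center. Over the $M$ rounds, this gives at least $(\gamma+1)r$ packets with receivers in $\mathcal B$, all sent after $m_1$ was delivered. At most $|\mathcal B|\le\gamma r$ of them increase $K_{m_1}$, and the claim follows again.

Each frame has length $3M\delta$ and mean cost at least $pr/3$. Lemma~\ref{lem:waste} gives
\begin{align}
a-a_n^*\ge\frac{pr/3}{3M\delta n}=\frac{p}{9M(\gamma+2)}=:\varepsilon.
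\end{align}
If $D\ne o(n)$, this bound applies along a subsequence. If $D=o(n)$, Theorem~\ref{thm:sweep} and Lemma~\ref{lem:waste} apply. This concludes the proof.
\end{Proof}

\section{Gossiping Without Pilots or Collisions}

The freshest-to-stalest scheme uses pilots, and the sweep scheme risks collisions. In this section, we show that the constant $\frac32$ is out of reach when both are forbidden, and we find the constant that replaces it.

We give the nodes generous information. The \emph{public history} $H(t)$ consists of all random seeds of the nodes, all self-update times before $t$, and the time, sender, receiver and content of every gossip packet before $t$. The \emph{private record} $Z_i(t)$ is the set of times of deliveries to node $i$ before $t$. A scheme is \emph{pilot-free} if the rates of each node $i$, and the contents of its packets, are functions of $(t,H(t),Z_i(t))$. Thus, nodes may be age-aware and may schedule using everything they overhear, although a packet still updates only its receiver.

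A record $Z_i$ is \emph{compatible} with $H$ if, with this record, node $i$ could have sent the packets that $H$ attributes to it. Silence rules out no record, since rates are finite. A pilot-free scheme is \emph{collision-free} if its requested rates satisfy \eqref{budget} for every $t$, every $H$ and all compatible records $Z_1,\ldots,Z_n$.

Let $\bar\lambda_i(t,H)$ be the supremum of the total rate of node $i$ over its compatible records. We take all these functions to be measurable. Given $H$, compatibility constrains each record separately, as in the rectangle property of communication protocols \cite{kn}. Hence, a pilot-free and collision-free scheme satisfies
\begin{align}
\sum_i\bar\lambda_i(t,H)\le B.\label{reserve}
\end{align}
That is, rate has to be reserved for a node before anyone knows whether that node has news.

One such scheme is the \emph{token} scheme on a Hamiltonian cycle. The token holder transmits to its successor at rate $B$, and the token moves with the packet. The token resembles the mobile agent of \cite{agent}, here gathering and disseminating at the same time.

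Let $F(u)=\int_0^u\min\{1,x\}\,dx$, and let $Y\ge0$ satisfy $\Prob(Y>u)=e^{-F(u)}$. Define
\begin{align}
\kappa=\frac12+\E[Y]=\frac12+\int_0^1\!e^{-u^2/2}du+e^{-1/2}=1.962\ldots
\end{align}

\begin{theorem}\label{thm:token}
Let $B=n\lambda$. On any sequence of connected graphs, every sequence of pilot-free and collision-free schemes has $\liminf_{n}a\ge\kappa\lambda_e/\lambda$. On Hamiltonian graphs, including rings and fully-connected networks, the token scheme has $\lim_na=\kappa\lambda_e/\lambda$.
\end{theorem}

\begin{Proof}
We begin with the lower bound. By \eqref{reserve}, the scheme can be realized as follows. At each tick, an independent uniform variable selects at most one node to be \emph{polled}, choosing $i$ with probability $\bar\lambda_i/B$. Using a second uniform variable, the polled node $i$ sends to $j$ with probability $\lambda_{i,j}/\bar\lambda_i$, and is otherwise silent.

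Fix a version $m$, condition on its creation time, and measure time from that moment. Define a \emph{reference} system with the same randomness, except that all deliveries after time $0$ are deleted. Let $\theta>0$ be the first time at which the reference system polls a node that, in the true system, has had a delivery since time $0$.

The two systems send identical packets before $\theta$. Indeed, by induction over the ticks, equal public histories lead to the same polled node, and this node has the same private record in both systems. In particular, no packet before $\theta$ carries version $m$ or later.

Fix $u>0$. Let $L_i$ be the last time in $(0,u]$ at which the reference system polls $i$, or $0$ if there is none. The number of nodes with $L_i>x$ is at most $n$, and at most the number of ticks in $(x,u]$. Hence,
\begin{align}
\E\Big[\frac1n\sum_iL_i\Big]\le\int_0^u\min\{1,u-x\}\,dx=F(u).
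\end{align}
We have $\theta>u$ exactly when no node $i$ has a delivery in $(0,L_i]$. The deleted deliveries are independent of the reference system, so Jensen's inequality gives
\begin{align}
\Prob(\theta>u)=\E\big[e^{-\frac1n\sum_iL_i}\big]\ge e^{-F(u)}=\Prob(Y>u).\label{dom}
\end{align}

The count $K_m(t)$ is at most $n$, and at most the number of deliveries in $(0,t]$ plus the number of ticks in $[\theta,t]$. Since $\theta$ is a stopping time, the number of ticks in $(\theta,t]$ has conditional mean $n(t-\theta)^+$. Let $U$ be uniform on $[0,1]$ and independent of $\theta$ and $Y$. Using \eqref{dom},
\begin{align}
\frac{\E[K_m(t)]}{n}&\le\frac{t+1}{n}+\E\big[\min\{1,(t-\theta)^+\}\big]\notag\\
&\le\frac{t+1}{n}+\Prob(Y+U\le t).
\end{align}
In \eqref{layers}, we now keep only the first $t_0$ time units after the creation of each version. Versions are created at rate $\lambda_e$, so
\begin{align}
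a\ge\lambda_e\Big(\E[\min\{Y+U,t_0\}]-\frac{t_0(t_0+1)}{n}\Big).
\end{align}
Letting $n\to\infty$ and then $t_0\to\infty$ proves the lower bound.

For the token scheme, extend the deliveries and the motion of the token to negative times, which can only increase $A_i(t)$. Let the $\ell$th most recent packet before $t$ be sent at time $t-S_\ell$. Then $S_\ell$ is a sum of $\ell$ independent exponential variables of mean $1/n$. By Doob's $L^2$ inequality, $\xi=\max_{\ell\le2n}|S_\ell-\ell/n|$ satisfies $\E[\xi]\le\sqrt{8/n}$.

Condition on the packet times. Each node $i$ is the receiver of the $k$th most recent packet for exactly one $k\in\{1,\ldots,n\}$. The senders of packets $k,\ldots,k+n-1$ are distinct, and these packets form a chain ending at $i$. Therefore, with $w=u-k/n-\xi$,
\begin{align}
\Prob\big(A_i(t)>u\mid\text{packets}\big)&\le\exp\Big(-\frac1n\sum_{j=0}^{n-1}(u-S_{k+j})^+\Big)\notag\\
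&\le\exp\Big(-\int_0^1(w-x)^+dx\Big)\notag\\
&=e^{-F(w^+)}.
\end{align}
Integrating over $u$ bounds the conditional mean of $A_i(t)$ by $k/n+\xi+\E[Y]$. Averaging over the nodes and using \eqref{timeage} gives $a\le\lambda_e(\kappa+\frac1{2n}+\sqrt{8/n})$, concluding the proof.
\end{Proof}

\section{Numerical Results}

In this section, we compare the finite-$n$ expressions for $B=n\lambda$, $\lambda_e=\lambda$ and $C=0$. The entries of Table~\ref{tab} are evaluations of the formulas, not simulations. The third row holds on every connected graph, and the other rows are for the fully-connected network.

\begin{table}[h]
\caption{Average version age versus the number of nodes.}
\label{tab}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccc}
\hline
$n$ & $2$ & $3$ & $10$ & $100$ & $\infty$\\
\hline
ASUMAN bound \cite{asuman} & 2.000 & 2.182 & 2.661 & 2.961 & 3\\
Semi-distributed \cite{dense} & 1.200 & 1.364 & 1.743 & 1.970 & 2\\
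Bound of Theorem~\ref{thm:any} & 1.250 & 1.370 & 1.594 & 1.705 & 1.718\\
Optimum, Theorem~\ref{thm:complete} & 1.200 & 1.282 & 1.423 & 1.492 & 1.5\\
\hline
\end{tabular}
\end{table}

For $n=2$, a sender has only one possible receiver, and the semi-distributed scheme is optimal. The gain from choosing receivers appears at $n=3$. One unit of each entry is the mean age of the freshest node, which no gossip can reduce. In the limit, the freshest-to-stalest scheme halves the remainder, relative to the semi-distributed scheme. Theorem~\ref{thm:sweep} is asymptotic only. Its parameter $q$ grows as a seventh root, and we make no claim for the sweep scheme at the sizes in the table.

\section{Conclusion}

We determined the minimum version age of a fully-connected gossip network under a total rate constraint, when senders may choose their receivers. For $B=n\lambda$, it tends to $\frac32\lambda_e/\lambda$, compared with the earlier $2\lambda_e/\lambda+1$ and $2\lambda_e/\lambda$. The same limit is attainable on exactly those sequences of connected graphs whose diameter is $o(n)$, and there it needs no pilots if rare collisions are tolerated. With neither pilots nor collisions, the optimal constant on Hamiltonian graphs is $1.962\ldots$. For graphs of linear diameter, we placed the optimal constant strictly above $\frac32$ and at most $e-1$. Its exact value, even for the ring, remains open.

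\end{document}
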